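\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Rates for Strongly Convex Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex set of densities, with no assumption on likelihood ratios, a minimax rate $n^{-\beta}$ in squared Hellinger distance forces the same rate in the power divergence of every order $1<\alpha<1+\max\{\beta,\beta/(2-2\beta)\}$. This threshold is sharp. For the $\chi^2$-divergence we determine the worst possible exponent. It is $\beta$ for $\beta\geq 2/3$ and $(4\beta-2)/(3\beta-1)$ for $1/2<\beta<2/3$, while for $\beta<1/2$ the risk can be infinite.
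\end{abstract}

\section{Introduction}

For a convex function $f$ with $f(1)=0$, the $f$-divergence $D_f(p||q)=\int f(p/q)\,q\,d\mu$ of \cite{AS,Csi} measures the discrepancy between two probability densities. The growth of $f$ decides how much is charged for a region where $q$ underestimates $p$. The squared Hellinger distance charges linearly in $p/q$, the relative entropy slightly more, and the $\chi^2$-divergence quadratically. The last is the variance of the importance weight $p/q$, so it is the relevant loss when an estimated density is to be used for sampling.

Melbourne \cite{Mel} calls $D_f$ strongly convex when $f(x)-\kappa x^2/2$ is convex for some $\kappa>0$. He shows that such a divergence dominates $\kappa\chi^2/2$ and is not bounded by any multiple of the total variation. He also shows that reverse comparisons become available for skew divergences, where mixing the two arguments bounds their ratio. We will be concerned with the statistical form of these reverse comparisons. Suppose that a family of densities is closed under mixing and can be estimated at a given rate in Hellinger distance. How well can it be estimated in a strongly convex divergence?

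Hellinger risk is controlled by metric entropy, through the work of Le Cam \cite{LeC} and Birg\'e \cite{Bir}. Passing from there to a stronger loss usually requires an assumption on likelihood ratios or a cover in the stronger divergence \cite{WS,YB}. Shrotriya and Neykov \cite{SN} determine the rates of convex families of uniformly bounded densities. Jia, Polyanskiy and Wu \cite{JPW} compare relative entropy with Hellinger distance for Gaussian mixtures. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{CLMQZ} recently removed all assumptions for mixtures of finitely many densities, again in relative entropy. The $\chi^2$ risk on a finite alphabet is found in \cite{KOPS}. We show that convexity alone carries a Hellinger rate to much stronger divergences, up to a critical order which we identify.

The paper proceeds as follows. Section \ref{sec:main} states the upper bounds and the matching lower bounds, and tabulates the case of the $\chi^2$-divergence. In Section \ref{sec:skew} a dyadic series of skew divergences converts the hypothesis on the Hellinger risk into a covering bound.

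Section \ref{sec:bayes} proves the upper bounds. The main step is to mix the unknown density with many independent decoys. One approximation of the mixture locates the large values of all its components at once, so locating those of a single component takes little information, and the sample can supply it. Section \ref{sec:sharp} constructs the extremal families and gives the sharp bound in finite dimension.

\subsection*{Notation}
Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a space $\mathcal X$, and logarithms are natural. We write $D$ for relative entropy and $I$ for mutual information. For non-negative integrable functions, the squared Hellinger distance and the Vincze--Le Cam divergence are
\[
h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu,\qquad \Delta(p,q)=\int\frac{(p-q)^2}{p+q}\,d\mu ,
\]
so that $h^2\leq\Delta\leq2h^2$. For $\alpha>1$ the power divergence is $D_\alpha(p||q)=\int p^\alpha q^{1-\alpha}d\mu-1$. Thus $D_2=\chi^2$.

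A prior $\pi$ is a finitely supported probability measure on densities. Under a prior, $p\sim\pi$, and $X_1,X_2,\dots$ are i.i.d.\ with density $p$ given $p$. We write $\cF_j=\sigma(X_1,\dots,X_j)$, $\pi_j$ for the posterior, and $\hat p_j=\E[p|\cF_j]$. A dyadic number is one of $2,4,8,\dots$. The letters $c,C$ and the symbol $\asymp$ involve positive constants depending only on the parameters $A,\alpha,\beta$ below.

\section{Minimax risk and the critical order}\label{sec:main}

\begin{defn}
A convex model is a convex set $\cP$ of probability densities. Its minimax risk for $D_f$ is
\[
R_f(n)=\inf_{\hat q}\ \sup_{p\in\cP}\ \E_p D_f(p||\hat q),
\]
where $\hat q$ ranges over density estimators, not required to lie in $\cP$, based on $n$ i.i.d.\ observations from $p$. We write $R_h$ and $R_\alpha$ for the losses $h^2$ and $D_\alpha$.
\end{defn}

Our only hypothesis is that for some $A>0$ and $\beta\in(0,1)$,
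\begin{equation}\label{eq:hyp}
R_h(n)\leq An^{-\beta}\qquad\text{for all }n\geq1 .
\end{equation}
Define $s$ by $\beta=2s/(2s+1)$, and put
\[
\alpha_*=1+\max\{\beta,s\},\qquad
\lambda=\lambda(\alpha)=2s+(2s-1)_+(\alpha-1),\qquad
\gamma=1-\frac{\alpha-1}{\lambda}.
\]
Considering $s\leq1/2$ and $s>1/2$ separately, one checks that $\gamma-\beta$ has the sign of $\alpha_*-\alpha$.

\begin{thm}\label{thm:upper}
Let $\cP$ be a convex model satisfying \eqref{eq:hyp}, and let $n\geq1$.
\begin{enumerate}
\item If $1<\alpha<\alpha_*$, then $R_\alpha(n)\leq Cn^{-\beta}$.
\item If $\alpha_*<\alpha\leq2$ and $\gamma>0$, then $R_\alpha(n)\leq Cn^{-\gamma}$.
\item If $\alpha=\alpha_*\leq2$, then $R_\alpha(n)\leq Cn^{-\beta}\log(2n)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
For every $\beta\in(0,1)$ and $\alpha>1$ there is a convex model on a countable set, satisfying \eqref{eq:hyp} for some $A$, such that for all $n\geq1$,
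\[
R_\alpha(n)\geq c\,n^{-\gamma}(\log 2n)^{-2-6s}\quad\text{if }\gamma\geq0,
\qquad R_\alpha(n)=\infty\quad\text{if }\gamma<0 .
\]
\end{thm}

Thus $\alpha_*$ is the exact threshold, and no exponent in Theorem \ref{thm:upper} can be improved. The following table gives the worst $\chi^2$ risk under \eqref{eq:hyp}, up to logarithms in the two middle rows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Hellinger exponent & $s$ & $\chi^2$ risk\\
\hline\hline
$2/3<\beta<1$ & $s>1$ & $n^{-\beta}$\\ \hline
$\beta=2/3$ & $s=1$ & $n^{-2/3}$\\ \hline
$1/2<\beta<2/3$ & $1/2<s<1$ & $n^{-(4\beta-2)/(3\beta-1)}$\\ \hline
$0<\beta<1/2$ & $s<1/2$ & $\infty$\\ \hline
\end{tabular}
\end{center}
By Melbourne's inequality, the lower bounds for $\chi^2$ apply to every strongly convex divergence. The upper bounds transfer as follows.

\begin{cor}
Suppose that $f(0+)<\infty$, that $f$ is $C^2$ near $1$ with $f''(1)>0$, and that $f(x)=O(x^\alpha)$ at infinity for some $1<\alpha<\alpha_*$. If a convex model has Hellinger risk of exact order $n^{-\beta}$, then $R_f(n)$ is of exact order $n^{-\beta}$.
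\end{cor}

\begin{proof}
After subtracting its tangent at $1$, the function $f$ lies between positive multiples of $(\sqrt x-1)^2$ and $x^\alpha-1-\alpha(x-1)$. Hence $R_f$ lies between multiples of $R_h$ and $R_\alpha$.
\end{proof}

We will use the theorem of Le Cam and Birg\'e \cite{LeC,Bir} in the following form. If $\cP$ is covered by $e^H$ Hellinger balls of radius $\epsilon$, then
\begin{equation}\label{eq:birge}
R_h(n)\leq C\big(\epsilon^2+(H+1)/n\big)
\end{equation}
with $C$ absolute. For example, uniformly bounded $k$-monotone densities on a bounded interval have Hellinger entropy $O(\epsilon^{-1/k})$ \cite{GW}. They can therefore be estimated at rate $n^{-2k/(2k+1)}$ in every $D_\alpha$ with $\alpha<k+1$, although two such densities may have infinite divergence.

Convexity cannot be dropped. The measures $(1-\omega_i)\delta_0+\omega_i\delta_i$ with $\omega_i=(\log i)^{-2s}$, $i\geq3$, satisfy \eqref{eq:hyp} by \eqref{eq:birge}. Finite $R_\alpha(n)$ would force the estimate at the all-zero sample to give $i$ mass at least a constant times $\omega_i^{\alpha/(\alpha-1)}$, and this is not summable.

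We do not determine the logarithmic factors, the boundary case $\gamma=0$, or the exact exponent when $\alpha>2$ and $\alpha\geq\alpha_*$. The estimator in Theorem \ref{thm:upper} comes from a minimax argument and is not explicit.

\section{Skew divergences and metric entropy}\label{sec:skew}

Twice we will show that a block of observations removes a fixed fraction of a Bayes risk. The next lemma turns such a statement into a rate.

\begin{lem}\label{lem:iterate}
Let $B(N)\geq0$ be non-increasing in $N$, let $n\rho_n$ be non-decreasing with $\rho_1\geq1/2$, and let $m$ be a positive integer. Suppose that $0<c<1$, $B(0)\leq C$, and
\[
B(N+mn)\leq(1-c)B(N)+C\rho_n\qquad(N\geq0,\ n\geq1).
\]
Then $B(n)\leq C'\rho_n$ for $n\geq 1$, where $C'$ depends only on $c,C,m$.
\end{lem}

\begin{proof}
Apply the hypothesis successively with $n_i=\lceil n/i^2\rceil$ for $i=n,n-1,\dots,1$. Since $\sum_in_i\leq3n$ and $\rho_{n_i}\leq i^2\rho_n$,
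\[
B(3mn)\leq C(1-c)^n+C\rho_n\sum_{i\geq1}i^2(1-c)^{i-1}.
\]
As $\rho_n\geq1/(2n)$, this is at most a constant times $\rho_n$. The two monotonicity assumptions give the claim.
\end{proof}

\begin{prop}\label{prop:entropy}
If a convex model satisfies \eqref{eq:hyp}, then for every $H>0$ it is covered by at most $e^H$ Hellinger balls of radius $\epsilon_H\coloneqq CH^{-s}$.
\end{prop}

\begin{proof}
Fix a prior with mean $\bar p$, and write $a_n=\E D(p||\hat p_n)$. The sum of $(z-1)^2/(z+1+2K)$ over dyadic $K$ is comparable to $z\log z-z+1$ on $[0,\infty)$. This gives a variant of Tops{\o}e's series \cite{Top}: for a density $g\ll\bar p$,
\begin{equation}\label{eq:series}
D(g||\bar p)\asymp\sum_{K\text{ dyadic}}\Delta(g+K\bar p,\ \bar p+K\bar p).
\end{equation}
We claim that for $n\geq0$ and $N=K(n+1)/2$,
\begin{equation}\label{eq:skewrisk}
\E\Delta(p+K\bar p,\ \hat p_n+K\bar p)\leq16R_h(N).
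\end{equation}

Draw $p_1,\dots,p_K$ independently from the prior, and let $M\in\cP$ be their average. Draw $N$ uniform labels in $\{1,\dots,K\}$, with counts $N_i$. Reveal the labels and $\max\{N_i,n\}$ observations from each $p_i$. These data contain $N$ i.i.d.\ observations from $M$. Given the data, let $p_i'$ be an independent draw from the posterior of $p_i$, and let $M'$ be the average of the $p_i'$. An estimator has the same expected loss against $M'$ as against $M$. Therefore $\E h^2(M,M')\leq4R_h(N)$.

Exchanging $p_i$ with $p_i'$ preserves the joint law, so the cross terms vanish in
\[
8R_h(N)\geq\E\Delta(M,M')
=\E\int\frac{(p_1-p_1')^2}{\sum_i(p_i+p_i')}\,d\mu
\geq\E\int\frac{(p_1-p_1')^2}{p_1+p_1'+2K\bar p}\,d\mu .
\]
The last step is Jensen's inequality, since given the labels the pairs are independent and $p_i,p_i'$ have mean $\bar p$. By Markov's inequality, $N_1\leq n$ with probability at least $1/2$. On that event $p_1'$ is drawn from the posterior after $n$ observations. Convexity of the integrand in $p_1'$ now gives \eqref{eq:skewrisk}.

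Combine \eqref{eq:hyp}, \eqref{eq:series} and \eqref{eq:skewrisk} with the triangle inequality for $h$. Since $\E D(\hat p_n||\bar p)=a_0-a_n$, we obtain
\[
a_0\leq C(a_0-a_n)+C(n+1)^{-\beta}.
\]
Taking $n=0$ gives $a_0\leq C$. The inequality also applies to every posterior, so Lemma \ref{lem:iterate} with $B(n)=\sup_\pi a_n$ gives $a_n\leq Cn^{-\beta}$. Hence $I(p;X_1,\dots,X_n)=\sum_{j<n}a_j\leq Cn^{1-\beta}$ for every prior.

Haussler and Opper \cite{HO} bound this information from below by $-\E\log\int e^{-nh^2(p,p')/2}d\pi(p')$. For the uniform prior on $\mathcal N$ points at mutual distance at least $\epsilon\leq\sqrt2$, it follows that
\[
\min\{\log\mathcal N,\ n\epsilon^2/2\}\leq Cn^{1-\beta}+\log2 .
\]
Taking $n$ to be a large multiple of $\epsilon^{-2/\beta}$ gives $\log\mathcal N\leq C\epsilon^{-1/s}$. A maximal separated set is a cover.
\end{proof}

\section{Bayes risk and large likelihood ratios}\label{sec:bayes}

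In this section $\cP$ and $\alpha$ are as in Theorem \ref{thm:upper}, and $\rho_n$ denotes the rate asserted there. For a prior on $\cP$, put
\[
q=(\E p^\alpha)^{1/\alpha},\qquad dQ=q\,d\mu,\qquad Z=p/q,\qquad b=b(\pi)=\int q\,d\mu-1 .
\]
We work on $\{q>0\}$, where $\E Z^\alpha=1$ pointwise. As observed by Sibson \cite{Sib}, H\"older's inequality shows that the Bayes estimate is proportional to $q$ and has risk $(1+b)^\alpha-1$. The following instance of the minimax theorem is proved in the appendix.

\begin{lem}\label{lem:minimax}
For any set of densities and any $\alpha>1$, $R_\alpha(n)=\sup_\pi\E(1+b(\pi_n))^\alpha-1$.
\end{lem}

Let $\psi(z)=(z^\alpha-1)/\alpha-(z-1)$, so that $\psi(z)\asymp(z^{\alpha/2}-1)^2$ on $[0,\infty)$. Then
\[
\E\psi(Z)=1-\E Z\leq1,\qquad b=\int\E\psi(Z)\,dQ .
\]
Pointwise minimization shows that $b(\pi)$ is the Bayes risk for the non-negative loss $\int g\,\psi(p/g)\,d\mu$, where the estimate $g\geq0$ need not be normalized. In particular $\E b(\pi_n)$ is non-increasing in $n$. Suppose also that all densities in the support of $\pi$ dominate one non-negative function of mass $1-\theta$. Then the law of the sample has a part of mass $(1-\theta)^n$ that does not depend on $p$, and so
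\begin{equation}\label{eq:common}
\E b(\pi_n)\geq(1-\theta)^n\,b(\pi).
\end{equation}

Fix a sample size $N$. Let $W_j=\E[Z^\alpha|\cF_j]$, and let $\Gamma=\{x:\max_{j\leq N}W_j(x)>4\}$ be the set where the sample detects a large likelihood ratio. Outside $\Gamma$ we have $\hat p_j\leq4q$ for all $j\leq N$.

\begin{defn}
For dyadic $t$ and a random set $S$, the undetected loss at level $t$ is
\[
\cL_t(S)=\E\int_{(S\setminus\Gamma)\cap\{t<Z\leq2t\}}Z^\alpha\,dQ,\qquad b_t=\cL_t(\mathcal X).
\]
An event $F$ is identified with the random set equal to $\mathcal X$ on $F$ and empty otherwise.
\end{defn}

\begin{lem}\label{lem:reduce}
Let $G=b-\E b(\pi_N)$. For every dyadic $t_0$,
\[
b\leq C\Big(G+t_0^\alpha R_h(N)+\sum_{t\geq t_0}b_t\Big),
\]
where the sum is over dyadic $t$.
\end{lem}

\begin{proof}
Write $Y=Z^\alpha$ and $W=W_N$. The posterior analogue of $q$ is $qW^{1/\alpha}$, and $\E W=1$. Thus
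\[
G=\int\E\psi(W^{1/\alpha})\,dQ\asymp\int\E(\sqrt W-1)^2dQ,\qquad b\asymp\int\E(\sqrt Y-1)^2dQ .
\]
Given an estimator $\tilde p$, set $\xi=\min\{\tilde p/q,t_0\}^{\alpha/2}$. With $y=\E[\sqrt Y|\cF_N]\leq\sqrt W$,
\[
\E[(\sqrt Y-\sqrt W)^2|\cF_N]=2\sqrt W(\sqrt W-y)\leq2(W-y^2)\leq2\E[(\sqrt Y-\xi)^2|\cF_N].
\]
Treating $Z\leq t_0$ and $Z>t_0$ separately gives
\[
(\sqrt Y-\xi)^2\leq\alpha^2t_0^{\alpha}\big(\sqrt Z-\sqrt{\tilde p/q}\big)^2+Y\mathbf 1_{\{Z>t_0\}}.
\]
Optimizing over $\tilde p$, we obtain $b\leq C(G+t_0^\alpha R_h(N)+\E\int_{\{Z>t_0\}}Y\,dQ)$.

It remains to bound the integral over $\Gamma$. For fixed $x$, let $T$ be the first $j$ with $W_j>4$, or $N$ if there is none. By optional stopping and convexity of $(\sqrt w-1)^2$,
\[
\E[Y\mathbf 1_\Gamma]=\E[W_T\mathbf 1_{\{W_T>4\}}]\leq4\E(\sqrt{W_T}-1)^2\leq4\E(\sqrt W-1)^2 .
\]
Hence $\E\int_\Gamma Y\,dQ\leq CG$.
\end{proof}

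The next lemma is the main use of convexity. It identifies the set where a random density is unusually large, using only a small share of the entropy of a net.

\begin{lem}\label{lem:decoy}
Let $g$ be a random element of $\cP$ with finitely many values, and let $V=(g-\E g)/q$. For $\tau,\Lambda,H>0$ and positive integers $J,\ell$, put
\[
\sigma=J\,\E\min\Big\{\frac{V^2}{\tau^2},\frac{|V|}{\tau}\Big\},\qquad
\Omega=\{\E g\leq\Lambda q,\ \sigma\leq2^{-13}\},\qquad
\eta=\frac{J(J\Lambda+\tau)\epsilon_H^2}{\tau^2}.
\]
There is a deterministic set $\Omega'\subseteq\Omega$ with $Q(\Omega\setminus\Omega')\leq C\eta$ for which the following hold.
\begin{enumerate}
\item There is an event $F'$ determined by $g$, with $\P(F')\leq H/J$, such that
\[
\E\big[\mathbf 1_{(F')^c}\,Q(\Omega'\cap\{V>\tau\})\big]\leq C\eta/J .
\]
\item There are a finitely valued variable $U$, generated from $g$ and independent randomness, and a set $S$ determined by $U$, such that $I(g;U)\leq2\ell H/J$ and
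\begin{equation}\label{eq:errors}
\E Q\big((\Omega'\cap\{V>\tau\})\setminus S\big)+\E Q\big(S\cap\{V\leq\tau/8\}\big)
\leq \frac{C\eta}{J}+\frac{C}{2^{\ell}}\Big(\eta+\int_\Omega\sigma\,dQ\Big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $g_1=g,g_2,\dots,g_J$ be i.i.d., with corresponding $V_i$, and let $M\in\cP$ be their average. Let $\hat M$ be the first point within $\epsilon_H$ of $M$ in a fixed net of size at most $e^H$. Information about independent variables is superadditive, as in the direct sum arguments of \cite{BJKS}. By symmetry, $I(g;\hat M)\leq H/J$.

Write $\Sigma=JM/q$ and $\hat\Sigma=J\hat M/q$. Let $E_x$ be the event that, at $x$,
\[
\big(\sqrt\Sigma-\sqrt{\hat\Sigma}\,\big)^2\geq\frac{\tau^2}{64(J\Lambda+\tau)} .
\]
The left side has $Q$-integral at most $J\epsilon_H^2$, so $\int\P(E_x)\,dQ\leq64\eta$. Define
\[
\Omega'=\{x\in\Omega:\P(E_x)\leq1/32\},\qquad \mathcal B=\{x\in\Omega':\P(E_x|g)>1/16\}.
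\]
Markov's inequality gives $Q(\Omega\setminus\Omega')\leq C\eta$. The event $E_x$ is symmetric in the $g_i$, so Bessel's inequality gives $J\Var(\P(E_x|g))\leq\P(E_x)$. By Chebyshev's inequality,
\begin{equation}\label{eq:bessel}
\E Q(\mathcal B)\leq C\eta/J .
\end{equation}

Split each $V_i$ according to whether $|V_i|\leq\tau$, and center both parts. Apply Chebyshev's inequality to the bounded parts and Markov's inequality to the others, each at level $\tau/16$. This shows that a sum of at most $J$ of the $V_i$ exceeds $\tau/8$ in absolute value with probability at most $256\sigma$. On $\Omega$ this is at most $1/32$.

Let $S_0=\{x\in\Omega':\hat\Sigma>J\,\E g/q+\tau/2\}$. Suppose that $x\in\Omega'$ and that $E_x$ fails. Since $\Sigma=J\,\E g/q+\sum_iV_i$, the inequality $\sum_iV_i\geq3\tau/4$ forces $x\in S_0$, while $\sum_iV_i\leq\tau/4$ forces $x\notin S_0$. Therefore $r(x)=\P(x\in S_0|g)$ satisfies, on $\Omega'\setminus\mathcal B$,
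\begin{equation}\label{eq:vote}
r\geq\tfrac78\quad\text{if }V>\tau,\qquad
r\leq256\sigma+\P(E_x|g)\leq\tfrac18\quad\text{if }V\leq\tau/8 .
\end{equation}
In the same way, $\P(x\in S_0)\leq1/16$ for every $x$.

Let $F'$ be the event that $\Omega'\cap\{V>\tau\}$ is not contained in $\mathcal B$. On $F'$, the law of $\hat M$ given $g$ is at total variation distance at least $13/16$ from the law of $\hat M$. By Pinsker's inequality their relative entropy exceeds $1$. Hence $\P(F')\leq I(g;\hat M)\leq H/J$, and \eqref{eq:bessel} gives the first assertion.

For the second, let $U$ consist of $2\ell$ copies of $\hat M$, independent given $g$. Then $I(g;U)\leq2\ell H/J$. Let $S$ consist of the points lying in at least $\ell$ of the corresponding copies of $S_0$. In the first case of \eqref{eq:vote}, $x\notin S$ has conditional probability at most $4^\ell8^{-\ell}=2^{-\ell}$. In the second, $x\in S$ has conditional probability at most $(4r)^\ell\leq8r2^{-\ell}$. Integrating, and using \eqref{eq:bessel} and $\P(V>\tau)\leq\sigma$, proves \eqref{eq:errors}.
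\end{proof}

We record the estimates through which the lemma will be applied. Suppose that $U$ is independent of the observations after time $i$, given $p$ and $\cF_i$. The chain rule, used as in \cite{YB}, gives $\sum_{j=i}^{i+n-1}I(U;X_{j+1}|\cF_j)\leq I(p;U|\cF_i)$. Hence for some deterministic $j\in[i,i+n)$,
\begin{equation}\label{eq:chain}
\E D\big(\E[p|U,\cF_j]\,\big|\big|\,\hat p_j\big)\leq I(p;U|\cF_i)/n .
\end{equation}
For $j\leq N$, the definition of $\cL_t$ and conditioning give
\begin{align}
\cL_t(S)&\leq(2t)^\alpha\,\E Q(S)&&\text{for every }S,\label{eq:L1}\\
\cL_t(S)&\leq\E\int_{S\cap\{W_j\leq4\}}W_j\,dQ\leq4\,\E Q(S)&&\text{for $S$ determined by }\cF_j,\label{eq:L2}\\
\cL_t(S)&\leq(2t)^{\alpha-1}\,\E\int_{S\cap\{\hat p_j\leq4q\}}\E[p|U,\cF_j]\,d\mu&&\text{for $S$ determined by }U,\cF_j .\label{eq:L3}
\end{align}
Finally, if $p'$ is any conditional expectation of $p$ and $\tau\geq2$, Jensen's inequality for $\psi$ gives
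\begin{equation}\label{eq:tail}
\E Q\{p'>\tau q\}\leq Cb\,\tau^{-\alpha}.
\end{equation}

\begin{prop}\label{prop:small}
Let $\alpha\leq2$, $\gamma>0$ and $N=n$. For every sufficiently large dyadic $t_0$,
\[
\sum_{t\geq t_0}b_t\leq Ct_0^{-1/2}b+C_{t_0}\rho_n ,
\]
where only $C_{t_0}$ depends on $t_0$.
\end{prop}

\begin{proof}
Fix dyadic $t\geq u\geq t_0$. Let $F$ be an event of probability $\omega=(u/t)^\alpha$, determined by $p$ and auxiliary independent randomness. We apply Lemma \ref{lem:decoy} to the law of $p$ given $F$, with
\[
\tau=t/2,\qquad\Lambda=t/u,\qquad\ell=\lceil(\alpha+1)\log_2t\rceil,\qquad H=kJ,
\]
where $J$ and $k$ are chosen below. By Jensen's inequality $\E[Z|F]\leq\omega^{-1/\alpha}=\Lambda\leq t/2$. In particular $Z>t$ implies $V>\tau$.

The function $\phi(y)=\min\{y^2,|y|^\alpha\}$ satisfies $\phi(y+y')\leq4\phi(y)+4\phi(y')$ and $\phi(z-1)\asymp\psi(z)$ for $z\geq0$. Using $\alpha\leq2$ and then convexity of $\psi$,
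\[
\sigma\leq J\tau^{-\alpha}\E[\phi(V)|F]\leq CJt^{-\alpha}\E[\psi(Z)|F]\leq CJu^{-\alpha}\E\psi(Z).
\]
Thus for $J\leq cu^\alpha$, the set $\Omega$ is the whole space and $\int\sigma\,dQ\leq Cb$. Take $J=\lfloor cu^\alpha\rfloor$ if $s>1/2$, and $J=u$ otherwise. Both choices are admissible for large $t_0$. In either case $(1+J/u)J^{-2s}\leq Cu^{-\lambda}$, and therefore
\[
\eta+t^\alpha\omega\,\eta/J\leq C\Xi,\qquad\text{where}\quad\Xi=\frac ut\,u^{\alpha-1-\lambda}k^{-2s}.
\]

\emph{A bound without data.} Take $k=1/4$. Part 1 of Lemma \ref{lem:decoy}, with \eqref{eq:L1} on $\Omega'$ and \eqref{eq:L2} off it, gives $F'\subseteq F$ such that
\begin{equation}\label{eq:static}
\cL_t(F)\leq\cL_t(F')+C\frac ut\,u^{\alpha-1-\lambda},\qquad\P(F')\leq\frac\omega4\leq\Big(\frac{u}{2t}\Big)^\alpha .
\end{equation}
Using the auxiliary randomness, we may enlarge $F'$ to have probability exactly $(u/2t)^\alpha$.

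\emph{A bound with data.} Take $k=k(u)=\max\{1,(nu^{-\lambda})^{1/(2s+1)}\}$, so that $u^{-\lambda}k^{-2s}\leq k/n$. On $F$, take $U$ and $S$ from part 2 of the lemma. Off $F$, let $U$ be a new symbol and $S=\emptyset$. Then
\[
I(p;U)\leq\omega\log(e/\omega)+2\omega\ell k\leq C\omega k\log t .
\]
By \eqref{eq:errors}, \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:tail},
\[
\cL_t(F\setminus S)\leq C(\Xi+b/t),\qquad\E Q(S)\leq Ct^{-\alpha}(\Xi+b).
\]
Choose $j<n$ by \eqref{eq:chain}, and put $p'=\E[p|U,\cF_j]$. Where $p'>\sqrt t\,q$ and $\hat p_j\leq4q$, the non-negative function $p'\log(p'/\hat p_j)-p'+\hat p_j$ is at least $cp'\log t$. Splitting the integral in \eqref{eq:L3} at $p'=\sqrt t\,q$ gives
\[
\cL_t(S)\leq Ct^{\alpha-1}\big(\sqrt t\,\E Q(S)+\omega k/n\big).
\]
Since $t^{\alpha-1}\omega=u^\alpha/t$, these bounds add up to
\begin{equation}\label{eq:data}
\cL_t(F)\leq C\frac ut\,\frac{u^{\alpha-1}k(u)}{n}+Ct^{-1/2}b .
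\end{equation}

\emph{Summation.} Let $t_*$ be the least dyadic number that is at least $\max\{t_0,n^{1/\lambda}\}$. For each $t$, start with $u=t$ and the sure event. Apply \eqref{eq:static} and halve $u$ as long as $u>t_*$. Then apply \eqref{eq:data} once. Since $\sum_{t\geq u}u/t=2$,
\[
\sum_{t\geq t_0}b_t\leq Ct_0^{-1/2}b+C\sum_{u>t_*}u^{\alpha-1-\lambda}+\frac Cn\sum_{u\leq t_*}u^{\alpha-1}k(u).
\]
The first sum on the right converges because $\gamma>0$, and it is at most $Cn^{-\gamma}$. Up to a factor depending on $t_0$, the last term is at most
\[
n^{-\beta}\sum_{u\leq t_*}u^{\alpha-1-\lambda/(2s+1)}.
\]
This geometric sum has end terms of order $n^{-\beta}$ and $n^{-\gamma}$. Its ratio is $1$ exactly when $\alpha=\alpha_*$. It is therefore at most $C_{t_0}\rho_n$.
\end{proof}

For $\alpha>2$, the fluctuations of $t^\alpha$ decoys can hide a likelihood ratio of size $t$. We overcome this by iteration. Each round replaces the density with a conditional expectation that keeps its large values and fluctuates less, so that the next round can use more decoys.

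\begin{prop}\label{prop:large}
Let $2<\alpha<1+s$. There are an integer $m$ and $\zeta>0$, depending only on $\alpha$ and $s$, such that for $N=mn$ and all sufficiently large dyadic $t$,
\[
b_t\leq Ct^{-\zeta}\bar b,\qquad\text{where}\quad\bar b=b+n^{-\beta}.
\]
\end{prop}

\begin{proof}
Choose $m$ so large that $\delta=(\alpha-1)/(m-1)$ satisfies
\begin{equation}\label{eq:delta}
2\alpha-2+2\delta\leq2s(1-3\delta).
\end{equation}
Let $\zeta_0=0$ and $\zeta_{i+1}=\alpha\zeta_i+\zeta$, with $\zeta>0$ chosen to make $\zeta_m=\delta/2$. Put $\tau_i=t^{1-\zeta_i}$. For $0\leq i\leq m$ we construct a time $j_i\leq in$ and a finitely valued $U_i$, independent of later observations given $p$ and $\cF_{j_i}$, such that $p^{(i)}=\E[p|U_i,\cF_{j_i}]$ satisfies
\begin{equation}\label{eq:induct}
\E h^2(p^{(i)},\hat p_{j_i})\leq C\bar b\,t^{-i\delta},\qquad
\cL_t(\{p^{(i)}\leq\tau_iq\})\leq C\bar b\,t^{-\zeta}.
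\end{equation}
Start with $j_0=0$ and $U_0=p$. The second quantity is then zero. The first is at most $4\E h^2(p,q)\leq Cb$, by convexity and the triangle inequality.

Suppose that \eqref{eq:induct} holds for some $i<m$. Conditionally on $\cF_{j_i}$, apply Lemma \ref{lem:decoy} to $g=p^{(i)}$, which lies in $\cP$ by convexity and has mean $\hat p_{j_i}$. Take
\[
\tau=\tau_i/2,\quad\Lambda=4,\quad J=\lceil t^{1+(i-1)\delta}\rceil\leq2t^\alpha,\quad H=n\bar b\,t^{1-3\delta},\quad\ell=\lceil(\alpha+1)\log_2t\rceil .
\]
The construction in that lemma uses a fixed net, so it depends measurably on the data.

Where $\hat p_{j_i}\leq4q$, we have $(\sqrt g-\sqrt{\hat p_{j_i}})^2/q\geq V^2/(2|V|+16)$. Consequently
\begin{equation}\label{eq:quiet}
\E\int_{\{\hat p_{j_i}\leq4q\}}\sigma\,dQ\leq\frac{CJ}{\tau}\,\E h^2(p^{(i)},\hat p_{j_i})\leq C\bar b\,t^{-\delta/2}.
\end{equation}
Also $(n\bar b)^{-2s}\leq n^{-\beta}\leq\bar b$, so \eqref{eq:delta} gives
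\begin{equation}\label{eq:eta}
\eta+t^\alpha\eta/J\leq Ct^{2\alpha-2+\delta}\epsilon_H^2\leq C\bar b\,t^{-\delta}.
\end{equation}
Thus the right side of \eqref{eq:errors} has expectation at most $C\bar b\,t^{-\alpha-\delta}$. Together with \eqref{eq:tail}, this gives $\E Q(S)\leq C\bar b\,\tau_i^{-\alpha}$.

Set $U_{i+1}=U$. By data processing, $I(p;U|\cF_{j_i})\leq2\ell H/J$. Choose $j_{i+1}\in[j_i,j_i+n)$ by \eqref{eq:chain}. Since $h^2\leq D$ and $2\ell H/(Jn)\leq C\bar b\,t^{-(i+1)\delta}$, the first inequality in \eqref{eq:induct} holds for $i+1$.

For the second, the part of $\{p^{(i+1)}\leq\tau_{i+1}q\}$ outside $\Gamma$ is covered by the four sets
\[
\{p^{(i)}\leq\tau_iq\},\quad
\{\hat p_{j_i}\leq4q\}\setminus\Omega',\quad
(\Omega'\cap\{V>\tau\})\setminus S,\quad
S\cap\{p^{(i+1)}\leq\tau_{i+1}q\}.
\]
The loss on the first is controlled by \eqref{eq:induct}. On the second it is at most $C\bar b\,t^{-\delta/2}$, by \eqref{eq:L2}, Markov's inequality in \eqref{eq:quiet}, and \eqref{eq:eta}. On the third it is at most $C\bar b\,t^{-\delta}$, by \eqref{eq:L1}. On the fourth, \eqref{eq:L3} bounds it by
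\[
(2t)^{\alpha-1}\tau_{i+1}\E Q(S)\leq C\bar b\,t^{\alpha\zeta_i-\zeta_{i+1}}=C\bar b\,t^{-\zeta}.
\]
As $\zeta\leq\delta/2$, this completes the induction.

Finally, where $p^{(m)}>\tau_mq$ and $\hat p_{j_m}\leq4q$, we have $p^{(m)}\leq4(\sqrt{p^{(m)}}-\sqrt{\hat p_{j_m}})^2$. By \eqref{eq:L3} and \eqref{eq:induct},
\[
\cL_t(\{p^{(m)}>\tau_mq\})\leq C\bar b\,t^{\alpha-1-m\delta}=C\bar b\,t^{-\delta}.
\]
Adding the second inequality of \eqref{eq:induct} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\alpha\leq2$, use Proposition \ref{prop:small} and put $m=1$. Otherwise $\alpha<\alpha_*=1+s$, and Proposition \ref{prop:large} applies. In either case, fix $t_0$ large enough that the resulting multiple of $b$ can be absorbed in Lemma \ref{lem:reduce}. Then $b\leq C(G+\rho_n)$. Hence for some $c_0\in(0,1)$, every prior and every $n\geq1$,
\begin{equation}\label{eq:contract}
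\E b(\pi_{mn})\leq(1-c_0)\,b(\pi)+C\rho_n .
\end{equation}

Next we bound $b(\pi)$ uniformly by skewing. Let $\pi'$ be the law of $(1-\theta)\E p+\theta p$, where $\theta=c_0/(2m)$. By \eqref{eq:common}, $\E b(\pi'_m)\geq(1-c_0/2)b(\pi')$. Comparing this with \eqref{eq:contract} at $n=1$ gives $b(\pi')\leq C$. Since $1+b(\pi')\geq\theta(1+b(\pi))$, we get $b(\pi)\leq C$.

Apply \eqref{eq:contract} to posteriors. Lemma \ref{lem:iterate} with $B(N)=\sup_\pi\E b(\pi_N)$ then gives $B(n)\leq C\rho_n$. As $b$ is uniformly bounded, $(1+b)^\alpha-1\leq Cb$, and Lemma \ref{lem:minimax} concludes the proof.
\end{proof}

\section{Extremal models}\label{sec:sharp}

The extremal models place one spike at an unknown location on a flat background, at every scale. They resemble the sparse perturbations behind the change of rate in $L^p$ density estimation \cite{DJKP}. Here the height of the background is tuned to the order of the divergence.

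\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\gamma\geq0$, let $a=\alpha$. Otherwise choose $a\in(1,\alpha)$ with $a-1=\lambda(a)$, which is possible by continuity. For $j\geq1$ put
\[
t=2^j,\qquad d=\lfloor t^a\rfloor,\qquad\omega=t^{-\lambda(a)},\qquad w_j=j^{-2-6s}/10 .
\]
The $j$th block of the sample space has $d$ points, with masses $w_j\omega(1/t+\nu_i)$. Here $\nu$ is an arbitrary probability vector, chosen separately in each block. Since $a-1\leq\lambda(a)$, the block has mass at most $2w_j$. One further point carries the remaining mass. The resulting model is convex.

We first cover one block, omitting the factor $w_j$. The squared Hellinger distance between the elements indexed by $\nu$ and $\nu'$ is at most $\min\{2\omega,\ \omega t\|\nu-\nu'\|_2^2\}$. One ball of radius $\epsilon$ suffices if $\epsilon^2\geq2\omega$. Otherwise let $J=\lceil\omega t/\epsilon^2\rceil\leq2\omega t/\epsilon^2$. Following Maurey \cite{Pis}, note that the empirical measure of $J$ draws from $\nu$ has expected squared Euclidean error at most $1/J$. The $\binom{d+J-1}{J}$ possible empirical measures therefore form an $\epsilon$-net.

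If $s\leq1/2$, then $\omega=t^{-2s}$ and $J\leq Ct(\omega/\epsilon^2)^{1/(2s)}=C\epsilon^{-1/s}$. The net has logarithmic size at most $J\log d\leq Cj\epsilon^{-1/s}$. If $s>1/2$, then $\omega t\leq d^{1-2s}$. With $y=J/d$, the logarithmic size is at most
\[
d\big((1+y)\log(1+y)-y\log y\big)\leq Cd\,y^{1/(2s)}\leq C\epsilon^{-1/s}.
\]
Now restore the weights and cover block $j$ to radius $\epsilon/(2j)$. The product is an $\epsilon$-net of the model, of logarithmic size at most
\[
C\sum_jj\big(2j\sqrt{w_j}/\epsilon\big)^{1/s}\leq C\epsilon^{-1/s}\sum_jj^{-2}.
\]
Thus \eqref{eq:hyp} follows from \eqref{eq:birge}.

For the lower bound, fix all blocks except the $j$th, and there let $\nu$ be a uniformly chosen vertex of the simplex. Using $(1+1/t)^\alpha\geq1+t^{-\alpha}$ and $d\leq t^\alpha$,
\[
b(\pi)\geq w_j\omega\Big(d\big[(t^{-\alpha}+1/d)^{1/\alpha}-1/t\big]-1\Big)
\geq w_j\omega\Big((2^{1/\alpha}-1)\,d^{1-1/\alpha}-1\Big).
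\]
These densities share a part of mass at least $1-\omega$. Lemma \ref{lem:minimax} and \eqref{eq:common}, both valid for every $\alpha>1$, give for all large $j$
\[
R_\alpha(n)\geq c\,(1-\omega)^n\,w_j\,t^{a(1-1/\alpha)-\lambda(a)}.
\]
If $\gamma\geq0$, the exponent of $t$ is $-\lambda\gamma$, and we take the first sufficiently large $j$ with $\omega\leq1/(2n)$. If $\gamma<0$, the exponent is $1-a/\alpha>0$, and we let $j\to\infty$.
\end{proof}

\subsection{On finite dimensional models}

In finite dimension the optimal constant is attained by an explicit estimator. The proof differentiates the contraction argument that Blum and Kalai \cite{BK} used for universal portfolios.

\begin{thm}\label{thm:finite}
Let $\cP$ be a convex model that is compact in $L^1(\mu)$ and has affine dimension $d$. Let $\hat q$ be the posterior mean after $n$ observations, starting from the uniform distribution on $\cP$. Then
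\[
\sup_{p\in\cP}\E_p\,\chi^2(p||\hat q)\leq\frac d{n+1}.
\]
\end{thm}

\begin{proof}
After removing a null set, choose non-negative versions of the densities that depend affinely on the point of $\cP$. Fix $p\in\cP$ and points $x_1,\dots,x_{n+1}$ where $p$ is positive. Put $L(g)=\prod_ig(x_i)$, and let $L_i$ be the same product without its $i$th factor. The skewing $g\mapsto(1-\theta)g+\theta p$ maps $\cP$ into itself with Jacobian $(1-\theta)^d$. Integrating over $\cP$,
\[
(1-\theta)^{n+1}\!\int L+\theta(1-\theta)^n\sum_ip(x_i)\!\int L_i
\leq\int L((1-\theta)g+\theta p)\,dg\leq(1-\theta)^{-d}\!\int L .
\]
The outer expressions agree at $\theta=0$. Comparing their derivatives there gives
\[
\sum_ip(x_i)\frac{\int L_i}{\int L}\leq n+1+d .
\]
Now $\int L/\int L_i$ is the value at $x_i$ of the estimator computed from the other $n$ points. If the $x_i$ are i.i.d.\ from $p$, each summand therefore has expectation $1+\E_p\chi^2(p||\hat q)$.
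\end{proof}

The constant cannot be lowered, since the minimax $\chi^2$ risk on an alphabet of $d+1$ letters is $(1+o(1))d/n$ \cite{KOPS}. For mixtures of $M$ arbitrary densities, Jensen's inequality turns Theorem \ref{thm:finite} into the bound $\log(1+(M-1)/(n+1))$ on the expected relative entropy. This sharpens the $O(M/n)$ bound in expectation of \cite{CLMQZ}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
Every Bayes risk is at most $R_\alpha(n)$. Conversely, let $r<\infty$ exceed the supremum of the Bayes risks, and fix a finite subset of the model. The vectors that dominate the risk vector of some estimator with finite risks on this subset form a non-empty convex set. Mixing a Bayes estimator with a small multiple of the average of the subset makes these risks finite and increases its Bayes risk arbitrarily little. By the separating hyperplane theorem, some estimator has risk at most $r$ on the subset.

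We may take $\mu$ to be a probability measure. Consider the functions $g(x,y)\geq0$ on $\mathcal X^n\times\mathcal X$ with $\int g(x,y)^2d\mu(y)\leq1$ for almost every $x$. They form a closed, bounded, convex subset of $L^2(\mu^{\otimes(n+1)})$, which is weakly compact. For each $p$, the functional
\[
g\mapsto\int p^{\otimes n}(x)\,p(y)^\alpha g(x,y)^{2-2\alpha}\,d\mu^{\otimes(n+1)}
\]
is convex, and it is lower semicontinuous by Fatou's lemma. Its sublevel set at $1+r$ is thus weakly closed. By the first paragraph these sets have the finite intersection property, so they have a common element $g$. Adding the missing mass to $g(x,\cdot)^2$ can only decrease the functionals, and it gives an estimator with risk at most $r$ on the whole model.
\end{proof}

\end{document}
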